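# Efficient Dating of Many Changes in Functional Data with Unknown Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequence of functional observations in which every feature changes at most once, at its own time, and the features are coordinates in an unknown orthonormal basis. We determine the exact information that the data carry about each date. With $p$ coordinates, unit noise and $K=o(p)$ changes, it is $I_k=v_k^T\Gamma(\Gamma+p\,\mathrm{Id})^{-1}v_k$, where $v_k$ is the $k$th jump and $\Gamma$ is the scatter matrix of the signals. An explicit empirical Bayes posterior attains the local minimax risk for each date, including the constant, and its credible intervals have asymptotic frequentist coverage. The same quantities give a sharp threshold for recovering all dates exactly. The results extend to arbitrary jumps when there are sufficiently few of them. They also cover signals so weak that every estimate of a feature is asymptotically orthogonal to it. For signals of Sobolev smoothness $s>1/4$, we show that the smallest jumps that can be resolved at spacing $\Delta$ in a long sequence have size $\Delta^{-3s/(6s+1)}$, times an exact logarithmic factor. This is below the nonparametric testing rate.

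## 1. Introduction

Dating a change is a basic problem for sequences of curves. Berkes et al. (2009) detected a mean change through principal components, and Aue et al. (2018) dated it without reducing the dimension. Korostelev and Lepski (2008) and Fischer and Picard (2020) obtained rates for one change in many Gaussian channels. Wang and Shao (2023) found a limit law for the date of one dense change, and Reale et al. (2026) found sharp error exponents for one sparse change. For several changes, Wang and Samworth (2018), Kaul and Michailidis (2025) and Liu and Liu (2026) use an estimate of each jump to locate it. Pilliat et al. (2023) showed that dense jumps of size $\delta$ and spacing $\Delta$, in $n$ observations of dimension $p$ with unit noise, can be detected in the worst case exactly when
$$\Delta\delta^2\gtrsim\sqrt{p\ell}+\ell,\qquad \ell=\log(n/\Delta).\tag{1}$$
They asked how accurately a detected change can be located (Section 6.2 of the arXiv version).

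Li and Ghosal (2018) proposed a different picture of how curves evolve. A curve has many features, each feature changes at most once, and different features change at different times. They took the features to be wavelet coefficients and proved consistency, coefficient by coefficient, as the noise vanishes. The features that change need not belong to a basis chosen by the statistician, however. In this paper we keep their hypothesis, let the basis be unknown, and determine how well the changes can be dated.

The main results are Theorems 2 and 3. Dating the $k$th change is asymptotically exactly as hard as dating a known jump of size $\sqrt{I_k}$ in one scalar Gaussian sequence, where
$$I_k=v_k^T\Gamma(\Gamma+p\,\mathrm{Id})^{-1}v_k .\tag{2}$$
All the changes enter this formula. Under the hypothesis of Li and Ghosal, it is attained by orthogonalizing the estimated jump against all the other estimated jumps and projecting the data on the residual. For a long run of $K$ equal and equally spaced jumps, the sharp threshold for recovering every date is
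$$\delta^2\sqrt{\frac{\Delta\delta^2}{\Delta\delta^2+4p}}=8\log K .\tag{3}$$
Theorems 4 and 5 give the minimal signal at which the changes can be resolved. In the finite model the order $p^{1/2}$ in (1) becomes $p^{1/3}$, and in the infinite model the testing exponent $2s/(4s+1)$ becomes $3s/(6s+1)$. Throughout, the noise is Gaussian and white with known variance, as in the asymptotic theory of Li and Ghosal.

Several tools are borrowed. The bottom-up selection of significant intervals follows Pilliat et al. (2023); see also Fryzlewicz (2024). Splitting Gaussian data by adding noise is discussed by Rasines and Young (2023). The scalar benchmark is classical (Ibragimov and Has'minskii, 1981; Ritov, 1990). The matrix in (2) has the form of the shrinkage matrix of Efron and Morris (1972), and for $K=1$ the formula is analogous to the signal-to-noise ratio of Ndaoud (2022) for two clusters. To our knowledge, its role for many changes, the orthogonalized projection and the matching lower bounds are new.

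## 2. Model

After a discrete wavelet transform and division by the noise level, we observe
$$Y_i=f_i+\xi_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
with independent $\xi_i\sim \mathrm N(0,\mathrm{Id})$. There are dates $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=n$ such that $f_i=\theta_l$ for $\tau_l<i\le\tau_{l+1}$. Put
$$v_k=\theta_k-\theta_{k-1}\neq0,\quad \delta_k=\|v_k\|,\quad n_l=\tau_{l+1}-\tau_l,\quad \Delta=\min_l n_l,\quad \ell=\log(n/\Delta).$$
Note that $\ell\ge\log(K+1)$.

We call $f$ *feature-wise* if, in some orthonormal basis, each coordinate of $f_i$ changes at most once. This holds if and only if $v_1,\dots,v_K$ are pairwise orthogonal. Indeed, in such a basis the jumps have disjoint supports, and conversely the vectors $v_k/\delta_k$ can be completed to a basis. We assume this property only where it is stated.

Let $\Gamma=\sum_i(f_i-\bar f)(f_i-\bar f)^T$, and define $I_k$ by (2). Let $V$ be the matrix with columns $v_1,\dots,v_K$. For $w\in\mathbb R^K$, with $w_0=w_{K+1}=0$, define
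$$w^T\Sigma w=\sum_{l=0}^K\frac{(w_l-w_{l+1})^2}{n_l},\qquad \Omega=V^TV+p\Sigma .$$
The matrix of differences between consecutive segment averages has mean $V$, and its rows are independent with covariance $\Sigma$.

We also need a cruder quantity. For $0\le a<k<b\le K+1$, let $i,j$ range over $a\le i<k\le j<b$, and set
$$\kappa_{ab}=\min_{i,j}\langle v_k,\theta_j-\theta_i\rangle_+,\qquad D_{ab}=\max_{i,j}\|\theta_j-\theta_i\|^2+\frac p{\tau_k-\tau_a}+\frac p{\tau_b-\tau_k},\qquad \mathcal E_k=\max_{a,b}\frac{\kappa_{ab}^2}{D_{ab}}.$$

**Lemma 1.** *For every $f$,*
$$I_k=\max_{w\ne0}\frac{\langle v_k,Vw\rangle^2}{w^T\Omega w},\qquad \frac{\delta_k^4}{\delta_k^2+2p/\Delta}\le\mathcal E_k\le I_k\le\delta_k^2.\tag{4}$$
*If $f$ is feature-wise, then $\mathcal E_k\ge I_k/4$ and*
$$I_k=\frac{\delta_k^4}{Q_k},\qquad Q_k=\min_{w:\,w_k=1}\Big\{\sum_{l=1}^K\delta_l^2w_l^2+p\sum_{l=0}^K\frac{(w_l-w_{l+1})^2}{n_l}\Big\}.\tag{5}$$

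*Proof.* For $u\in\mathbb R^p$ put $g_l=\langle u,\theta_l-\bar f\rangle$. Then $\langle u,Vw\rangle=\sum_l(w_l-w_{l+1})g_l$. By the Cauchy–Schwarz inequality,
$$\langle u,Vw\rangle^2/(w^T\Sigma w)\le\sum_l n_lg_l^2=u^T\Gamma u.$$
Equality holds for $w_l-w_{l+1}=n_lg_l$, which is allowed because $\sum n_lg_l=0$. Hence $\Gamma=V\Sigma^{-1}V^T$, and the Woodbury identity gives $\Gamma(\Gamma+p\,\mathrm{Id})^{-1}=V\Omega^{-1}V^T$. This proves the identity in (4).

The choice $a=k-1$, $b=k+1$ gives the first inequality. For the second, the average of $f$ over $(\tau_k,\tau_b]$ minus its average over $(\tau_a,\tau_k]$ is a convex combination of the vectors $\theta_j-\theta_i$. It equals $Vw$ for a $w$ with $w^T\Sigma w=(\tau_k-\tau_a)^{-1}+(\tau_b-\tau_k)^{-1}$. The third inequality is clear from (2).

For orthogonal jumps, $\langle v_k,Vw\rangle=\delta_k^2w_k$, which gives (5). Take the minimizing $w$, and let $a<k<b$ be the indices nearest to $k$ at which $w\le1/2$. The first sum in (5) is at least $\frac14\sum_{a<l<b}\delta_l^2$. By the Cauchy–Schwarz inequality, the second is at least $\frac14\{(\tau_k-\tau_a)^{-1}+(\tau_b-\tau_k)^{-1}\}$. Thus $D_{ab}\le4Q_k$, while $\kappa_{ab}=\delta_k^2$. ∎

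It follows from (4) and the definition of $\mathcal E_k$ that multiplying the $n_l$ by factors that are uniformly $1+o(1)$ changes $I_k$ and $\mathcal E_k$ by such factors.

## 3. Change Point Detection

We first isolate the changes. Let $h$ be a power of two, let $t$ be a multiple of $h$, and let $L_-,L_+\in\{h,2h,4h,\dots\}$. Write $\bar Y$ for the average over a block of times. Whenever the blocks lie in $(0,n]$, define
$$U=\bar Y_{(t+h,t+2h]}-\bar Y_{(t-h,t]},\qquad U'=\bar Y_{(t+2h,t+2h+L_+]}-\bar Y_{(t-h-L_-,t-h]}.$$
Fix $\alpha\in(0,1)$ and put $y_h=5\log\{n/(\alpha h)\}$. Call the interval of integers $(t-h,t+2h)$ *significant* if, for some $L_\pm$,
$$\sqrt{h/2}\,\langle U,U'\rangle/\|U'\|>\sqrt{2y_h}.\tag{6}$$
The *scan* goes through the significant intervals in order of increasing length, and keeps each one that is disjoint from those already kept.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $f$, the following holds with probability at least $1-\alpha$. Every kept interval contains a change point. If $h\le\Delta/8$ is a power of two and*
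$$h\,\mathcal E_k\ge C_0\log\{n/(\alpha h)\},\tag{7}$$
*then $\tau_k$ is the only change point in a kept interval with fewer than $3h$ points. If this applies to every $k$, exactly $K$ intervals are kept.*

*Proof.* Write $U'=\mathrm EU'+\sqrt\nu\,\zeta$, where $\nu=1/L_-+1/L_+$ and $\zeta$ is standard normal. Since $U$ and $U'$ are independent, each of the inequalities
$$\sqrt{h/2}\,|\langle U-\mathrm EU,U'\rangle|\le\sqrt{2y_h}\|U'\|,\quad |\langle \mathrm EU,\zeta\rangle|\le\sqrt{2y_h}\|\mathrm EU\|,\quad \|\zeta\|\le\sqrt p+\sqrt{2y_h}$$
fails with probability at most $e^{-y_h}$. There are at most $(n/h)^3$ tests at scale $h$, and $h\le n/5$. So all these inequalities hold with probability at least $1-\alpha$. We work on this event. An interval without a change point has $\mathrm EU=0$ and is not significant.

Suppose that (7) holds. Choose $a,b$ attaining $\mathcal E_k=\kappa^2/D$, and let $t=h\lfloor\tau_k/h\rfloor$, so that $\mathrm EU=v_k$. Take the largest $L_\pm$ for which the outer blocks lie in $(\tau_a,\tau_b]$. Then $L_-\ge(\tau_k-\tau_a)/3$ and $L_+\ge(\tau_b-\tau_k)/3$. Therefore
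$$\langle v_k,\mathrm EU'\rangle\ge\kappa,\qquad \|\mathrm EU'\|^2\le D,\qquad \nu p\le3D,\qquad \nu\le2/h.$$
Since $\kappa\le\delta_k^2\le D$, condition (7) with $C_0$ large gives $\sqrt{2y_h\nu}\le\kappa/(2\delta_k)\le\sqrt D/2$. It follows that $\langle v_k,U'\rangle\ge\kappa/2$ and $\|U'\|\le4\sqrt D$. The left side of (6) is then at least $(h\mathcal E_k/128)^{1/2}-\sqrt{2y_h}$, so the interval is significant.

This interval is either kept or meets a kept interval that is no longer. In both cases there is a kept interval within distance $6h<\Delta$ of $\tau_k$. It contains a change point, which can only be $\tau_k$. The last claim follows because kept intervals are disjoint. ∎

## 4. Posterior Probabilities of the Dates

### 4.1. Construction

Fix $\epsilon\in(0,1/5)$, and put $\lambda_0=1-3\epsilon$ and $\lambda_1=\lambda_2=\lambda_3=\epsilon$. Draw independent $\zeta_i^{(j)}\sim\mathrm N(0,\mathrm{Id}/\lambda_j)$ and set
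$$Y_i^{(j)}=Y_i+\zeta_i^{(j)}-\sum_{j'=0}^3\lambda_{j'}\zeta_i^{(j')}.$$
A covariance calculation shows that these are four independent sequences with mean $f$ and noise variances $1/\lambda_j$.

1. Apply the scan to $\sqrt\epsilon\,Y^{(1)}$ with $\alpha=\epsilon$. Let $\tilde\tau_1<\dots<\tilde\tau_{\hat K}$ be the first points of the kept intervals, with $\tilde\tau_0=0$ and $\tilde\tau_{\hat K+1}=n$. Put $H=\lfloor\epsilon\min_l(\tilde\tau_{l+1}-\tilde\tau_l)\rfloor$ and $\mathcal B_l=(\tilde\tau_l+2H,\tilde\tau_{l+1}-2H]$.

2. Let $M$ have columns $\bar Y^{(0)}_{\mathcal B_l}-\bar Y^{(0)}_{\mathcal B_{l-1}}$. Define a unit vector $e_k$ by normalizing one of the following.
   - **Version F**, for feature-wise signals: the residual of the $k$th column of $M$ after regression on all other columns.
   - **Version G**, for general signals: the projection of $\bar Y^{(2)}_{\mathcal B_k}-\bar Y^{(2)}_{\mathcal B_{k-1}}$ on the column space of $M$.

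3. Let $\hat\mu_-$ and $\hat\mu_+$ be the averages of $\langle e_k,Y_i^{(3)}\rangle$ over $\mathcal B_{k-1}$ and $\mathcal B_k$. For $|t-\tilde\tau_k|\le2H$, define a likelihood, up to a constant factor, by
$$\log\frac{\hat\Lambda_k(t)}{\hat\Lambda_k(t-1)}=-(\hat\mu_+-\hat\mu_-)\Big\{\langle e_k,Y_t^{(0)}\rangle-\frac{\hat\mu_++\hat\mu_-}2\Big\}.\tag{8}$$

4. Let $\hat t_k$ maximize $\hat\Lambda_k$ over $|t-\tilde\tau_k|\le H$. The posterior for the $k$th date is $\Pi_k(t)\propto\hat\Lambda_k(t)$ on $|t-\hat t_k|\le H$.

Undefined quantities are given arbitrary values. Limits are taken along sequences of problems with $K\ge1$ and
$$\frac Kp\to0,\qquad \epsilon\to0,\qquad \frac{\epsilon^4\Delta\min(1,\mathcal E_1,\dots,\mathcal E_K)}{\ell}\to\infty.\tag{A}$$
For feature-wise signals, Lemma 1 shows that such an $\epsilon$ exists exactly when $\Delta\min(1,I_1,\dots,I_K)/\ell\to\infty$. The upper bounds use one of two further conditions.

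- **(F)** The signal is feature-wise, and Version F is used.
- **(G)** $K=o(\epsilon\Delta\min_kI_k)$, and Version G is used.

### 4.2. The Projected Sequence

**Lemma 2.** *Assume (A) and either (F) or (G). With probability tending to one, $\hat K=K$, $H=(1+o(1))\epsilon\Delta$ and $\max_k|\tilde\tau_k-\tau_k|\le H/2$. Uniformly in $k$,*
$$\langle e_k,v_k\rangle=(1+o_P(1))\sqrt{I_k},\qquad |\hat\mu_--\langle e_k,\theta_{k-1}\rangle|+|\hat\mu_+-\langle e_k,\theta_k\rangle|=o_P(\sqrt{I_k}).$$

*Proof.* Multiplying $f$ by $\sqrt\epsilon$ multiplies $\mathcal E_k$ by at least $\epsilon^2$. By (A), Theorem 1 applies with a power of two $h\in(\epsilon\Delta/24,\epsilon\Delta/12]$. This gives the first assertion. Condition on $Y^{(1)}$ in that event. Then $f_i=\theta_l$ on $\mathcal B_l$, and $\lambda_0|\mathcal B_l|=(1+o(1))n_l$ uniformly. We may therefore compute $\Sigma$, $\Omega$ and $I_k$ with these numbers in place of $n_l$, and write $M=V+Z\Sigma^{1/2}$ with a standard Gaussian matrix $Z$.

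The errors of $\hat\mu_\pm$ are uniformly $O_P(\sqrt{\ell/(\epsilon\Delta)})$, which is $o_P(\sqrt{I_k})$. It remains to treat $e_k$.

Let $P_V$ be the projection on the column space of $V$. A $d\times K$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt K+O_P(1)$ and, if $d\ge K$, least singular value at least $\sqrt d-\sqrt K-O_P(1)$ (Davidson and Szarek, 2001). Hence
$$\|Z^TZ/p-\mathrm{Id}\|=o_P(1),\qquad \|P_VZ\|^2=O_P(K)=o_P(p).\tag{9}$$
Fix $k$. Put $\phi=v_k/\delta_k$, $P=\mathrm{Id}-\phi\phi^T$, $\beta=V^T\phi$, $A=M^TPM$ and $\Omega_0=\Omega-\beta\beta^T$. For every $w$,
$$w^TAw=\|PVw+PZ\Sigma^{1/2}w\|^2,\qquad w^T\Omega_0w=\|PVw\|^2+p\,w^T\Sigma w .$$
Both $PVw$ and $\phi$ lie in the column space of $V$. The cross term in $w^TAw$ is therefore at most $p^{-1/2}\|P_VZ\|\,w^T\Omega_0w$ in absolute value, and $\|Z^TPZ-Z^TZ\|\le\|P_VZ\|^2$. By (9), uniformly in $k$,
$$(1-o_P(1))\,\Omega_0\preceq A\preceq(1+o_P(1))\,\Omega_0 .\tag{10}$$
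Let $z^2=\beta^T\Omega_0^{-1}\beta$. By (4),
$$I_k/\delta_k^2=\beta^T\Omega^{-1}\beta=z^2/(1+z^2),\qquad z^2\ge\Delta\delta_k^2/(2p).\tag{11}$$

Put $x=A^{-1/2}\beta$, $y=A^{-1/2}\Sigma^{1/2}Z^T\phi$ and $s=x+y$. Then $M^T\phi=A^{1/2}s$ and $M^TM=A^{1/2}(\mathrm{Id}+ss^T)A^{1/2}$. Since $\Omega_0\succeq p\Sigma$, relations (9) and (10) give $\|x\|=(1+o_P(1))z$ and $\|y\|^2=O_P(K/p)$, uniformly in $k$.

Under (F), $\beta$ is a positive multiple of the $k$th coordinate vector. Thus $e_k$ is the normalization of $M(M^TM)^{-1}\beta$. Let $s_1=\langle s,x\rangle/\|x\|$ and $s_2^2=\|s\|^2-s_1^2\le\|y\|^2$. Inverting the rank-one update gives
$$\langle e_k,\phi\rangle=\frac{s^T(\mathrm{Id}+ss^T)^{-1}x}{\{x^T(\mathrm{Id}+ss^T)^{-1}x\}^{1/2}}=\frac{s_1}{\{(1+s_1^2+s_2^2)(1+s_2^2)\}^{1/2}} .$$
The vector $Z^T\phi$ is independent of $A$. Given $A$ with $A\succeq p\Sigma/2$, the variable $s_1-\|x\|$ is centered normal with variance at most $2/p$. Its largest absolute value over $k$ is $O_P(\sqrt{\ell/p})$, which is $o_P(z)$ by (11) and (A). So $s_1=(1+o_P(1))z$ and $s_2=o_P(1)$, and the claim follows from (11).

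Under (G), (11) gives $\|y\|=o_P(z)$. The projection $P_M$ on the column space of $M$ thus satisfies
$$\|P_Mv_k\|^2=\delta_k^2\|s\|^2/(1+\|s\|^2)=(1+o_P(1))I_k.$$
The projected noise from $Y^{(2)}$ has squared norm $O_P(K/(\epsilon\Delta))=o_P(I_k)$, uniformly in $k$. The claim follows again. ∎

### 4.3. The Scalar Benchmark

Let $X_i=\sqrt I\,\mathbb 1(i>t)+\xi_i$, $i\in\mathbb Z$, with independent standard normal noise and known $I$. When $t=0$, the likelihood ratio of the date $s$ is
$$\Lambda_s=\exp(\sqrt I\,W_s-I|s|/2),$$
where $W$ is a two-sided standard Gaussian random walk. The posterior under a flat prior is $\pi(s)=\Lambda_s/\sum_{s'}\Lambda_{s'}$. For an integer $h\ge0$, define
$$\rho(I,h)=\mathrm E\max_s\pi([s-h,s+h]).$$

**Lemma 3.** *(i) If $C(X)\subset\mathbb Z$ is equivariant under time shifts, then $\mathrm P_t(t\in C)=\mathrm E_t\,\pi(C)$.*

*(ii) Let $t=0$, $I=O(1)$, $rI\to\infty$ and $\eta\to0$. Suppose that*
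$$|\log\Lambda_s'-\log\Lambda_s|\le\eta(\sqrt I|W_s|+I|s|)\quad\text{for all }s.$$
*With probability tending to one, $\Lambda'$ is maximized only in $[-r,r]$. Its normalization on any set containing $[-r,r]$ is at total variation distance $o_P(1)$ from $\pi$. In particular, $\rho(I',h)-\rho(I,h)\to0$ uniformly in $h$ if $I'/I\to1$.*

*Proof.* A change of measure followed by a shift gives
$$\mathrm E_0[\pi(s)\mathbb 1(s\in C)]=\mathrm E_s[\pi(0)\mathbb 1(s\in C)]=\mathrm E_0[\pi(-s)\mathbb 1(0\in C)].$$
Summing over $s$ proves (i).

For (ii), let $\Xi=\sup_s(\sqrt I|W_s|-I|s|/4)$. Embedding in Brownian motion gives $\mathrm P(\Xi>x)\le4e^{-x/2}$. We have $\sum_s\Lambda_s\ge e^{-\Xi}/I$. For $\eta\le1/10$, both $\Lambda_s$ and $\Lambda_s'$ are at most $e^{2\Xi-I|s|/8}$. Since $\Lambda_0'=1$, every maximizer satisfies $|s|\le16\Xi/I$. Moreover,
$$I\sum_s|\Lambda_s'-\Lambda_s|\le C\eta(1+\Xi)e^{2\Xi},\qquad I\sum_{|s|>r}\Lambda_s'\le Ce^{2\Xi-rI/8}.$$
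These bounds prove the assertions about $\Lambda'$. For the last one, use the same $W$ for $I$ and $I'$. ∎

## 5. Least Favorable Prior Distributions

For the lower bounds we rotate the signal at random, and then reveal all of it except part of one direction.

Fix $k$ and a unit vector $u_0$. Put $g_l=\langle\theta_l,u_0\rangle$, $x_l=\theta_l-g_lu_0$ and $a=\langle v_k,u_0\rangle$. Let $S$ be a subspace of dimension $d\ge3$ that contains $u_0$ and is orthogonal to all $x_l$. Let $O$ be a random orthogonal map such that $OO'$ has the law of $O$ for every orthogonal $O'$ that fixes $S^\perp$ pointwise. The data have levels $O\theta_l$.

We compare date vectors that assign the same level to each time outside a set $\mathcal D$. Write $l(i)$ for the index of the level at time $i$, and assume that $G=\sum_{i\notin\mathcal D}g_{l(i)}^2>0$. Define
$$u=Ou_0,\qquad T=G^{-1/2}\sum_{i\notin\mathcal D}g_{l(i)}P_{OS}Y_i,\qquad e=T/\|T\|,\qquad c=\langle u,e\rangle .$$
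We reveal $\mathcal R=(O|_{S^\perp},(Y_i)_{i\notin\mathcal D},c)$. Its law is the same under all the date vectors compared. Call the projections of $(Y_i)_{i\in\mathcal D}$ on $OS\cap e^\perp$ the *hidden part*, and the complementary projections the *visible part*.

**Lemma 4.** *Given $\mathcal R$, the two parts are independent. The visible part has the known levels $Ox_l+cg_le$ and standard Gaussian noise. Its $k$th jump $z_k$ satisfies*
$$J_k:=\|z_k\|^2=\delta_k^2-a^2+a^2c^2.\tag{12}$$
*The hidden part equals $(1-c^2)^{1/2}g_{l(i)}u'$ plus standard Gaussian noise, where $u'$ is uniform on the unit sphere of $OS\cap e^\perp$. The variable $c^2$ has the law of $X^2/(X^2+\chi^2_{d-1})$, with $X\sim\mathrm N(\sqrt G,1)$ independent of $\chi^2_{d-1}$, and*
$$\mathrm Ec^2\le\frac{G+1}{G+d},\qquad \mathrm E(1-c^2)\le\frac dG.\tag{13}$$

*Proof.* Given $O|_{S^\perp}$, the vector $u$ is uniform on the unit sphere of $OS$. Its density given also the observations outside $\mathcal D$ is proportional to $\exp(\sqrt G\,\|T\|\,c)$. Hence, given $\mathcal R$, we have $u=ce+(1-c^2)^{1/2}u'$ with $u'$ uniform. This gives the decomposition and (12).

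The law of $c^2$ follows because $T$ is $\sqrt G\,u$ plus standard noise in $OS$. Represent $X^2$ as $\chi^2_{1+2m}$, with $m$ Poisson of mean $G/2$. Then $\mathrm E(c^2\mid m)=(1+2m)/(d+2m)$. Jensen's inequality gives the first bound in (13). The second follows from $\mathrm E(1+m)^{-1}\le2/G$. ∎

**Lemma 5.** *Let $\mathrm M_g$ be the law of $ug^T+Z$, where $u$ is uniform on the unit sphere of $\mathbb R^d$ and $Z$ is an independent standard Gaussian matrix. Then*
$$\mathrm{TV}(\mathrm M_g,\mathrm M_{g'})\le d^{-1/2}(\|g\|+\|g'\|)(1+\|g-g'\|).$$

*Proof.* Write $u=\zeta/\|\zeta\|$ with $\zeta$ standard normal. Since $\mathrm E\|u-\zeta/\sqrt d\|\le\sqrt{2/d}$, replacing $u$ by $\zeta/\sqrt d$ changes $\mathrm M_g$ by at most $\|g\|/\sqrt d$ in total variation. After the replacement, the $d$ rows are independent $\mathrm N(0,\mathrm{Id}+gg^T/d)$. The two covariance matrices dominate the identity, so the symmetrized Kullback–Leibler divergence between the modified laws is at most
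$$\|gg^T-g'g'^T\|_F^2/(2d)\le(\|g\|+\|g'\|)^2\|g-g'\|^2/(2d).$$
Pinsker's inequality completes the proof. ∎

We now choose the direction so that the visible part carries no more information than $I_k$. Translate the signal so that $\bar f=0$, and give $O$ the Haar distribution. For each $k$, take
$$u_0\propto(\mathrm{Id}+\Gamma/p)^{-1}v_k,\qquad S=\{x_0,\dots,x_K\}^\perp .$$
The levels lie in the column space of $V$, so $d\ge p-K$. The prior is the same for all $k$; only the revealed information depends on $k$.

**Lemma 6.** *Assume (A). Let $r$ be an integer with $1\le r\le\epsilon\Delta$, and let $\mathcal D=\bigcup_{l=1}^K(\tau_l-r,\tau_l+r]$.*

*(i) We have $\max_kJ_k/I_k\le1+o_P(1)$.*

*(ii) Suppose that two date vectors lie within $r$ of $\tau$ in every entry and differ only in entry $k$. The expected total variation distance between the conditional laws of their hidden parts is at most $C\{r(1+rI_k)/\Delta\}^{1/2}$.*

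*Proof.* Let $G_0=u_0^T\Gamma u_0=\sum n_lg_l^2$, so that $G_0/2\le G\le G_0$. The choice of $u_0$ gives
$$a^2/(1+G_0/p)=v_k^T(\mathrm{Id}+\Gamma/p)^{-1}v_k=\delta_k^2-I_k.$$
That is,
$$I_k=\delta_k^2-a^2+a^2\frac{G_0}{G_0+p}.\tag{14}$$

Fix $\eta\in(0,1)$. In the representation of Lemma 4, all $K$ chi-squared variables exceed $(1-\eta)p$ with probability tending to one. Also $X^2\le(1+\eta)G_0+O_P(\log 2K)$ uniformly in $k$. Hence
$$c^2\le\frac{1+\eta}{1-\eta}\,\frac{G_0}{G_0+p}+O_P\Big(\frac{\log2K}p\Big).$$
By (4) and (A),
$$\frac{\delta_k^2\log 2K}{pI_k}\le\frac{\log2K}p+\frac{2\log2K}{\Delta\delta_k^2}\to0\tag{15}$$
uniformly in $k$. Comparing (12) with (14) proves (i).

For (ii), each level occurs at most $4r$ times in $\mathcal D$. The two coefficient vectors of $u'$ therefore have squared norms at most $4r(1-c^2)G_0/\Delta$, and their difference has squared norm at most $2ra^2$. By (13),
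$$G_0\,\mathrm E(1-c^2)\le\min(G_0,2p)\le3pG_0/(G_0+p).$$
Apply Lemma 5 in dimension $d-1$ and the Cauchy–Schwarz inequality. The result follows because $a^2G_0/(G_0+p)\le I_k$ by (14). ∎

This prior also shows how well the features can be learned. Take $\mathcal D$ empty. Then $Ov_k=z_k+a(1-c^2)^{1/2}u'$, so by (12)–(15) every unit vector $\hat e$ computed from the data satisfies
$$\mathrm E\langle\hat e,Ov_k\rangle^2\le\mathrm EJ_k+\delta_k^2/(d-1)\le(1+o(1))I_k.\tag{16}$$
Thus $I_k/\delta_k^2$ is the best possible squared cosine with the $k$th jump. By Lemma 2, $e_k$ attains it.

## 6. Posterior Efficiency

Let $\mathcal N(f)$ consist of the sequences with levels $b+O\theta_l$ and dates $t_l$, where $b\in\mathbb R^p$, $O$ is orthogonal and $|t_l-\tau_l|\le\epsilon\Delta$. A lower bound over $\mathcal N(f)$ applies even to procedures that know $K$, all inner products between jumps, and the approximate dates. Our procedure uses only $\epsilon$ and the choice of version.

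**Theorem 2.** *Assume (A). Let $k$ be a sequence of indices with $I_k=O(1)$, and let $h\ge0$ be any sequence of integers.*

*(i) Assume also (F) or (G), and let $\hat\tau_k$ be the smallest maximizer of $t\mapsto\Pi_k([t-h,t+h])$. Uniformly over $\mathcal N(f)$, we have $\mathrm P(\hat K=K)\to1$ and*
$$\mathrm P(|\hat\tau_k-t_k|\le h)=\rho(I_k,h)+o(1).$$
*The equal-tailed credible interval of level $1-\alpha$ covers $t_k$ with probability at least $1-\alpha-o(1)$.*

*(ii) Every estimator $\check\tau_k$ satisfies*
$$\inf_{\mathcal N(f)}\mathrm P(|\check\tau_k-t_k|\le h)\le\rho(I_k,h)+o(1).$$

*Proof.* (i) Any sequence of signals chosen from $\mathcal N(f)$ satisfies the same assumptions, with information $(1+o(1))I_k$. By Lemma 3(ii), it suffices to treat $f$ itself.

Condition on $Y^{(1)},Y^{(2)},Y^{(3)}$ and on $Y^{(0)}$ in the blocks $\mathcal B_l$. On an event of probability tending to one, the bounds of Lemma 2 hold with a deterministic $o(1)$. The variables $\langle e_k,Y_i^{(0)}\rangle$ used in (8) are then independent normal with variance $1/\lambda_0$, and have one change, at $\tau_k$. After centering and scaling they form part of a scalar benchmark with information
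$$J=\lambda_0\langle e_k,v_k\rangle^2=(1+o(1))I_k.$$

Extend this sequence to $\mathbb Z$ with fresh noise, and extend (8) accordingly. Put $\hat\jmath=\hat\mu_+-\hat\mu_-$, and let $m$ be the error in the estimated midpoint. Then
$$\log\frac{\hat\Lambda_k(\tau_k+s)}{\hat\Lambda_k(\tau_k)}=\frac{\hat\jmath}{\sqrt{\lambda_0}}W_s-\hat\jmath\,\Big\{\frac{\langle e_k,v_k\rangle}2|s|-ms\Big\}.$$
By Lemma 2, this satisfies the hypothesis of Lemma 3(ii) with $I=J$ and $r=H/2$.

With probability tending to one, the maximizer over $\mathbb Z$ is therefore within $H/2$ of $\tau_k$, and so equals $\hat t_k$. On that event $\Pi_k$ equals the normalized likelihood on the $H$-neighborhood of the global maximizer. The latter measure is a shift-equivariant function of the extended sequence, and is within $o_P(1)$ of $\pi$ in total variation. By Lemma 3(i), every shift-equivariant set $C=C(\Pi_k)$ satisfies
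$$\mathrm P(\tau_k\in C)=\mathrm E\,\Pi_k(C)+o(1).$$
For the credible interval, this is the coverage statement. For $C=[\hat\tau_k-h,\hat\tau_k+h]$, the right side is $\rho(J,h)+o(1)=\rho(I_k,h)+o(1)$.

(ii) Use the Haar prior of Lemma 6. Let $t_k$ be uniform on the integers in $[\tau_k-r,\tau_k+r]$, and keep the other dates fixed. The proof of Lemma 6(i) is uniform in $r$, so there is $\eta\to0$, not depending on $r$, with $\mathrm P\{J_k\le(1+\eta)I_k\}\to1$. Let $rI_k\to\infty$ so slowly that
$$r\le\epsilon\Delta,\qquad \eta^2rI_k\to0,\qquad r(1+rI_k)/\Delta\to0.$$
This is possible because $\epsilon\Delta I_k\to\infty$.

Reveal $\mathcal R$. By Lemma 6(ii), we may replace the hidden part by one generated under $t_k=\tau_k$, at a cost $o(1)$ in probability. The only remaining information about $t_k$ is in the projection of $2r$ visible observations on $z_k$. This is the scalar experiment with information $J_k$. When $J_k\le(1+\eta)I_k$, it can be simulated from the experiment with information $(1+\eta)I_k$ by adding noise. The latter is within $\eta\sqrt{rI_k}=o(1)$, in total variation, of the experiment with information $I_k$.

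In that experiment the posterior is $\pi$ conditioned on the prior window. Let $r'=o(r)$ with $r'I_k\to\infty$. With probability tending to one, the true date is farther than $r'$ from both ends of the window. Lemma 3(ii) then shows that the conditioning changes $\pi$ by $o_P(1)$. The Bayes probability of success is therefore $\rho(I_k,h)+o(1)$, and this bounds the infimum. ∎

The next theorem treats all the dates at once.

**Theorem 3.** *Assume (A), and fix $\eta\in(0,1)$.*

*(i) If (F) or (G) holds and $\sum_k\exp\{-(1-\eta)I_k/8\}\to0$, then*
$$\inf_{\mathcal N(f)}\mathrm P(\hat K=K\text{ and }\hat t_k=t_k\text{ for all }k)\to1.$$

*(ii) If $\sum_k\exp\{-(1+\eta)I_k/8\}\to\infty$, then every estimator $\check t$ satisfies*
$$\inf_{\mathcal N(f)}\mathrm P(\check t_k=t_k\text{ for all }k)\to0.$$

*Proof.* (i) Condition as in the preceding proof. By Lemma 2 and the Gaussian tail bound, eventually
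$$\mathrm P\{\hat\Lambda_k(t_k+s)\ge\hat\Lambda_k(t_k)\}\le\exp\{-(1-\eta)|s|I_k/8\}$$
for all $k$ and all $s\neq0$ in the search range. Sum over $s$ and $k$.

(ii) Use the Haar prior of Lemma 6 with $r=1$, and take $t=\tau+\omega$ with $\omega$ uniform on $\{0,1\}^K$. Let $\mathrm P_\omega$ be the law of the data, averaged over $O$. Write $\omega^k$ for $\omega$ with entry $k$ flipped.

Each $z_k$ is a function of $O$ and of the observations outside $\mathcal D$. Let $\mathrm P_{\omega,k}$ be the law obtained from $\mathrm P_\omega$ by adding $(\omega_k-\frac12)z_k$ to $Y_{\tau_k+1}$. This moves the visible mean of that observation to the midpoint of its two possible values. The visible parts for $\omega$ and $\omega^k$ then have the same law, and Lemma 6(ii) gives
$$\mathrm{TV}(\mathrm P_{\omega,k},\mathrm P_{\omega^k,k})\le C\{(1+I_k)/\Delta\}^{1/2}.\tag{17}$$
The indices with $I_k>8\log K$ contribute at most one to the divergent sum, and we discard them. For the others, (17) is $o(1)$ uniformly, by (A).

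Fix an integer $m$. Each term of the sum is at most one, so the remaining indices can be split into $m$ groups, each with a divergent sum. Let $\mathcal G$ be one group, let $A$ be its sum, and put $q_k=A^{-1}\exp\{-(1+\eta)I_k/8\}$ for $k\in\mathcal G$. We claim that, uniformly in $\omega$,
$$\mathrm{TV}\Big(\mathrm P_\omega,\sum_{k\in\mathcal G}q_k\mathrm P_{\omega,k}\Big)\to0.\tag{18}$$

Condition on $O$ and the observations outside $\mathcal D$. The likelihood ratio is then $\sum q_kL_k$, where the $L_k$ are independent with mean one. With $\gamma=\eta/2$, they satisfy $\mathrm EL_k^{1+\gamma}=\exp\{\gamma(1+\gamma)J_k/8\}$. By Lemma 6(i), we may assume that $(1+\gamma)J_k\le(1+\eta)I_k$ for all $k$. The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum X_k|^{1+\gamma}\le2\sum\mathrm E|X_k|^{1+\gamma}$ for independent centered variables and $0\le\gamma\le1$. It yields
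$$\mathrm E\Big|\sum q_k(L_k-1)\Big|^{1+\gamma}\le4\sum q_k\big(q_ke^{(1+\eta)I_k/8}\big)^\gamma=4A^{-\gamma}\to0.$$
This proves (18).

Put $\check\omega=\check t-\tau$, and write $\mathrm{Av}$ for the average over $\omega$. Using (18), (17), the substitution $\omega\mapsto\omega^k$, and (18) again, we obtain
$$\begin{aligned}\mathrm{Av}\,\mathrm P_\omega(\check\omega=\omega^k\text{ for some }k\in\mathcal G)&\ge\sum_kq_k\,\mathrm{Av}\,\mathrm P_{\omega,k}(\check\omega=\omega^k)-o(1)\\&\ge\sum_kq_k\,\mathrm{Av}\,\mathrm P_{\omega^k,k}(\check\omega=\omega^k)-o(1)\\&\ge\mathrm{Av}\,\mathrm P_\omega(\check\omega=\omega)-o(1).\end{aligned}$$
The events on the left are disjoint for the $m$ groups. The average probability of exact recovery is thus at most $1/m+o(1)$, and $m$ is arbitrary. ∎

When one feature changes at each date, the dates determine the similarity matrix and the overall change point of Li and Ghosal (2018). Theorem 3(i) then recovers both exactly.

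## 7. Minimax Rates

In this section $\Delta\ge16$ is a prescribed integer lower bound on the spacing, $N=n/\Delta$ and $\ell=\log N$. Let $\mathcal F(\Delta,\delta)$ be the class of feature-wise sequences whose change points lie in $[n/4,3n/4]$, are at least $\Delta$ apart, and have sizes $\delta_k\in[\delta,2\delta]$. The number of changes is unknown. A procedure *resolves* a sequence if it returns the right number of changes and every date with error less than $\Delta/4$.

### 7.1. The Finite Model

**Theorem 4.** *Fix $A\ge1$. There are positive constants $N_0,c,C$, depending only on $A$, with the following property. Let $N_0\le N\le p^A$ and*
$$\psi=(p\ell^2)^{1/3}+(p\ell/N)^{1/2}.$$
*If $\Delta\delta^2\ge C\psi$, the scan with $\alpha=1/N$ resolves each member of $\mathcal F(\Delta,\delta)$ with probability at least $1-1/N$. If $\Delta\delta^2\le c\psi$, every procedure fails on some member with probability at least $1/2$.*

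*Proof.* Put $x=\Delta\delta^2$. For $1\le m\le N/4$, choose $a<k<b$ nearest to $k$ with $\tau_k-\tau_a\ge m\Delta$ and $\tau_b-\tau_k\ge m\Delta$. At most $3m$ changes lie strictly between them, so
$$\Delta\mathcal E_k\ge\frac{x^2}{12mx+2p/m}.\tag{19}$$
Given a constant $C'$, take $m=\min\{x/(C'\ell),N/4\}$. If $x\ge C\psi$ with $C$ large, then $m\ge1$ and (19) is at least $C'\ell/13$. For $C'$ large, Theorem 1 applies with a power of two $h\in(\Delta/32,\Delta/16]$. This proves the upper bound.

For the lower bound, take $K=\lfloor\min(N/8,p/2)\rfloor$ orthogonal jumps of size $\delta$, with
$$\tau_k=\lceil n/4\rceil+2k\Delta,\qquad \theta_l=\frac12\Big(\sum_{j\le l}v_j-\sum_{j>l}v_j\Big).\tag{20}$$
Apply a Haar rotation, and call the law of the data $\mathrm P_0$. Let $\mathrm P_k$ be the law when $\tau_k$ is replaced by $\tau_k+\Delta$. All these signals are in the class.

Use Lemma 4 with $\mathcal D=(\tau_k,\tau_k+\Delta]$ and $d\ge p/2$. If $g_k=-g_{k-1}$, the two hidden parts have the same law, because $u'$ is symmetric. In that case (12) and (13) give
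$$\mathrm{KL}(\mathrm P_k,\mathrm P_0)\le\frac\Delta2\mathrm EJ_k\le\frac\Delta2(\delta^2-a^2)+\frac{x(G+1)}p .$$

We use two such directions. For $u_0=v_k/\delta$ we have $a=\delta$ and $G\le Nx/4$. Hence
$$\mathrm{KL}(\mathrm P_k,\mathrm P_0)\le x(Nx/4+1)/p.\tag{21}$$
For an integer $m$ with $m<k\le K-m$, take instead
$$u_0\propto v_k-\frac1{2m}\sum_{0<|j-k|\le m}v_j.\tag{22}$$
The coefficients sum to zero. Thus $g_l=0$ unless $k-m\le l<k+m$, all $|g_l|\le\delta/2$, and $g_k=-g_{k-1}$. It follows that $G\le mx$. Also $\delta^2-a^2\le\delta^2/(2m)$. Hence
$$\mathrm{KL}(\mathrm P_k,\mathrm P_0)\le\frac x{4m}+\frac{x(mx+1)}p.\tag{23}$$

Let $m_*=(p/\ell)^{1/3}$. If $N<100m_*$, then $\psi\le11(p\ell/N)^{1/2}$, and we use (21). Otherwise $\psi\le2\ell m_*$, and we use (23) with $m=\lceil m_*\rceil$, which is at most $K/4$ when $N_0$ is large. In either case, if $x\le c\psi$ with $c\le1$, at least $K/2$ of the divergences are bounded by an absolute multiple of $c\ell$.

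A procedure that resolves the sequence identifies $k$. By Fano's inequality, its average probability of success over these indices is at most $(C''c\ell+\log2)/\log(K/2)$. Since $N\le p^A$, we have $\log(K/2)\ge c_A\ell$. The bound is below $1/2$ for small $c$ and large $N_0$. ∎

### 7.2. The Infinite Model

Now let $dY_i(t)=f_i(t)\,dt+\sigma\,dB_i(t)$, with independent Brownian motions $B_i$. Order the wavelet coefficients $f_{ij}$ by level. Let $\mathcal F^s(\Delta,\delta,B)$ be the subclass of $\mathcal F(\Delta,\delta)$ with $\sum_jj^{2s}f_{ij}^2\le B^2$ for every $i$. The wavelets measure smoothness only; the features remain unknown. Put $\lambda=\Delta B^2/\sigma^2$.

**Theorem 5.** *Fix $s>1/4$ and $A\ge A_0>1/(6s+1)$. Let $\lambda\to\infty$ and $\lambda^{A_0}\le N\le\lambda^A$. Define*
$$\delta_*=B\big(\ell^{2/3}/\lambda\big)^{3s/(6s+1)}.$$
*There are constants $c,C>0$ such that, for all large $\lambda$, the following holds. If $\delta\ge C\delta_*$, the scan applied to the first $\lceil(B/\delta_*)^{1/s}\rceil$ coefficients resolves each member of $\mathcal F^s(\Delta,\delta,B)$ with probability at least $1-1/N$. If $\delta\le c\delta_*$, every procedure fails on some member with probability at least $1/2$.*

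*Proof.* Rescale so that $\sigma=1$, and let $p=\lceil(B/\delta_*)^{1/s}\rceil$. Then $\Delta\delta_*^2\asymp(p\ell^2)^{1/3}\asymp\psi$ and $\log p\asymp\ell$.

Beyond the first $p$ coefficients, any difference of levels has norm at most $2Bp^{-s}\le2\delta_*$. This is at most $\delta/2$ if $C\ge4$. The truncated sequence therefore has the same change points and satisfies $\kappa_{ab}\ge3\delta^2/4$. Truncation does not increase distances between levels. So (19) holds up to a constant factor, and the upper bound follows as in Theorem 4.

For the lower bound, take $m=\lceil(p/\ell)^{1/3}\rceil$, $R=\lceil p^\gamma\rceil$ and $K=R(2m+1)$. The conditions on $A_0$ and $s$ allow us to choose $\gamma>0$ with $K=o(N)$ and $K^{2s+1}=o(p^{2s})$. Use the configuration (20), and divide the changes into $R$ consecutive groups of size $2m+1$. The directions (22) at the centers of the groups are orthonormal.

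Embed the span of the jumps isometrically so that these $R$ directions lie in the space $S_*$ of coordinates $K+1,\dots,p$, while their orthogonal complement within that span lies in the first $K$ coordinates. Apply a Haar rotation of $S_*$ only. Each level has norm $\sqrt K\delta/2$. Its component in $S_*$ involves at most one of the $R$ directions, and has norm at most $\delta/2$. Its squared Sobolev norm is thus at most
$$(K^{2s+1}+p^{2s})\delta^2/4\le B^2$$
for small $c$. So the prior is supported on the class.

For a group center $k$, apply Lemma 4 with $S$ equal to the orthogonal complement in $S_*$ of the other $R-1$ directions. Its dimension is at least $p/2$. The bound (23) applies and is $O(c^2\ell)$. Since $\log R\asymp\ell$, Fano's inequality over the $R$ centers completes the proof. ∎

If a feature may change back, a departure of duration $\Delta$ and size $o(B\lambda^{-2s/(4s+1)})$ cannot be detected uniformly over the Sobolev ball, even when its dates are known (Ingster and Suslina, 2003). Since $3s/(6s+1)>2s/(4s+1)$, the hypothesis of one change per feature improves the rate by a power, without any knowledge of the features.

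## 8. Application

We evaluate Theorem 3 for $K$ orthogonal jumps of common size $\delta$. Let the inner segments have length $\Delta$ and the two end segments have length $K\Delta$. Put $q=\Delta\delta^2/p$, and assume
$$K\to\infty,\qquad K=o(p),\qquad K^2q\to\infty,\qquad \Delta/\log K\to\infty.$$

Minimizing (5) one coordinate at a time gives $Q_k=\delta^2+C_{k-1}+C_{K-k}$, where
$$C_0=\frac p{K\Delta},\qquad C_{j+1}=\Big(\frac\Delta p+\frac1{\delta^2+C_j}\Big)^{-1}.$$
The positive fixed point $C_\infty$ satisfies $Q_\infty:=\delta^2+2C_\infty=(\delta^4+4p\delta^2/\Delta)^{1/2}$, and eventually $C_0\le C_\infty$. Each step multiplies the ratio $(C_\infty-C_j)/(C_j+\delta^2+C_\infty)$ by
$$\{1+\Delta(\delta^2+C_\infty)/p\}^{-2}\le(1+\sqrt q)^{-2}.$$
Hence $0\le C_\infty-C_j\le(1+\sqrt q)^{-2j}Q_\infty$. With
$$I_\infty=\frac{\delta^4}{Q_\infty}=\delta^2\sqrt{\frac{\Delta\delta^2}{\Delta\delta^2+4p}},$$
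we conclude that $I_k\ge I_\infty$ for all $k$, and that $I_k=(1+o(1))I_\infty$ uniformly for $K/4\le k\le3K/4$.

Suppose that $I_\infty/\log K$ has a positive finite limit. Then (A) holds for $\epsilon$ tending to zero slowly enough. By Theorem 3, all dates are recovered with probability tending to one if the limit exceeds $8$. If it is below $8$, the worst-case probability of recovery tends to zero for every procedure. This proves the threshold (3).

For example, take $K=\lfloor\sqrt p\rfloor$ and $\Delta=\lceil\log^2p\rceil$. The sharp threshold is then $\delta^2=4p^{1/3}$. Just above it, every date is found exactly, although $\Delta\delta^2$ is polynomially smaller than the bound (1). By (16), the best squared cosine between a feature and any estimate of it is then only of order $p^{-1/3}\log p$.
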